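# Deterministic (k+1)-Word Compare&Swap Needs Logarithmic Amortized Time, Even with k-Word Compare&Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the amortized cost of atomically changing one more word than the hardware can change. Consider an asynchronous system of $n$ processes whose shared memory supports reads, writes and $k$-word compare&swap ($k$-CAS), for a fixed $k\ge 1$. We prove that every deterministic linearizable implementation of reads and $(k+1)$-CAS, on an array of at least $n^{1/4}$ locations, has amortized step complexity $\Omega(\log n)$. The implementation may use any number of words of any size. It need not be wait-free or disjoint-access parallel. When words are unbounded, a known wait-free construction from single-word CAS matches the bound.

For $k=1$, the best published lower bound that we know of is $\Omega(\log\log^* n)$, and it concerns worst-case time. For $k\ge2$, we know of no earlier bound that grows with $n$. Our bound still holds if an instruction may compare any fixed number of words, as long as it changes at most $k$ of them.

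## 1 Introduction

An update to a linked data structure usually has to change several words at once, but a compare&swap (CAS) instruction changes only one. Non-blocking data structures bridge this gap in software. An update flags the nodes it needs, helps the updates that are in its way, and tries again. A single operation may then run forever, so the natural measure of cost is *amortized step complexity*: the total number of steps in an execution divided by the number of operations.

Shafiei [24] used this approach to build a doubly-linked list. Each update flags three consecutive nodes, and its amortized cost is linear in the number of active cursors. She observed that a direct use of 2-CAS does not delete a node correctly, and she proposed generalizing her coordination scheme to other data structures. This raises two questions. Can a general scheme, which lets an update check and change *any* three nodes, have constant amortized cost? If not, would hardware 2-CAS make that possible?

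There were reasons to hope so. An operation that loses a conflict may simply fail, and one success can justify many failures. The known lower bound for two-word operations [4] comes from breaking symmetry, which 2-CAS does directly. That bound also says nothing about amortized cost.

We show that both answers are negative for deterministic implementations, and that the same gap occurs at every width. For each fixed $k$, implementing $(k+1)$-CAS from reads, writes and $k$-CAS takes $\Omega(\log n)$ amortized steps, where $n$ is the number of processes. Single-word CAS on unbounded words already achieves $O(\log n)$ steps in the worst case [1, 18]. In that setting, hardware $k$-CAS therefore improves the complexity of $(k+1)$-CAS by at most a constant factor.

The main challenge is that delaying an operation proves nothing if many other operations are used to delay it. We construct an execution in which a large group of processes all attempt the *same* update and a smaller group delays them. The adversary maintains many alternative executions, covering many choices of this update. When many alternatives are about to change the same word, it takes one such step, together with the few steps that led to it, and inserts them into all the alternatives. The inserted operations are chosen to compete for a small set of locations, so few of them can succeed. This choice is possible because an operation has $k+1$ locations, whereas a step changes only $k$ words. A potential function limits the damage that the insertions cause.

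Our results, for deterministic implementations from reads, writes and CAS instructions of fixed width, are as follows.

- Implementing $(k+1)$-CAS from $k$-CAS takes $\Omega(\log n)$ amortized steps. With unbounded words, the amortized and worst-case complexities are both $\Theta(\log n)$.
- Comparing more words does not help. In particular, implementing 2-CAS from $\ell$-compare-single-swap [23] takes $\Omega(\log n)$ amortized steps for every fixed $\ell$.
- Deterministic 2-CAS is exponentially more expensive than randomized 2-CAS against an oblivious adversary, which takes $O(\log\log n)$ expected amortized steps [7].

The bound concerns updates to arbitrary sets of locations. It does not apply to Shafiei's list itself, whose updates involve only consecutive nodes.

## 2 Related Work

There are many implementations of multi-word CAS from single-word CAS, including those of Harris, Fraser and Pratt [16] and Guerraoui et al. [15]. Brown, Ellen and Ruppert [8] packaged flagging and helping as general primitives. Amortized bounds that are linear in the contention or in the number of cursors were proved for search trees by Ellen et al. [10] and for doubly-linked lists by Shafiei [24]. Our bound counts all steps, including those of failed attempts. It therefore also applies when $(k+1)$-CAS is obtained by retrying a weaker software primitive.

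The closest earlier result is due to Attiya and Dagan [4]. They gave a problem that takes $O(1)$ steps with two-word load-linked/store-conditional, but $\Omega(\log\log^* n)$ steps in the worst case with the single-word version. They also limited the distance over which operations delay one another, as did Afek et al. [2]. Attiya and Hillel [6] used 2-CAS to reduce that distance for wider operations. Doherty et al. [9] argued from a case study that 2-CAS does not make non-blocking algorithms easy to design.

Giakkoupis, Jafari Giv and Woelfel [14] implemented 2-CAS with $O(\log n)$ expected amortized steps against an oblivious adversary. Bencivenga, Giakkoupis and Woelfel [7] improved this to $O(\log\log n)$.

Logarithmic lower bounds are known for counters, queues and similar objects, both in the worst case [18] and in the amortized sense [19, 20]. Those proofs show that some operations must learn about many processes. Attiya and Hendler [5] extended this method to systems that have $k$-CAS. It does not apply to our problem, because the response of a $(k+1)$-CAS can be explained by a single other operation.

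We borrow several techniques. Erasing steps that nobody has observed is standard [3], as is bounding the growth of a process's knowledge [5, 18]. Fich, Herlihy and Shavit [13] used clones of a process, although our clones have distinct identifiers and may behave differently. The idea of hiding useful edges among edges that lead to a small set of vertices appears in the matching lower bound of Kuhn, Moscibroda and Wattenhofer [21]. Our random selections follow Luby's marking rule [22]. Lemma 16 is in the spirit of the almost-regular subgraphs of Erdős and Simonovits [11].

## 3 The Model and Sequential Specification

There are $n$ asynchronous processes. Shared memory consists of *words*, whose number and size are unrestricted. Fix integers $\ell\ge k\ge1$. A *step* applies one of the following instructions and then performs any amount of local computation.

- A *write* stores a value in one word and returns nothing.
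- A *CAS* names at most $\ell$ words and gives an expected value and a new value for each. These two values differ for at most $k$ of the words. The CAS returns the current values of the words. If they all equal the expected values, it stores the new values.

A read is a CAS whose new value equals its expected value. The case $\ell=k$ includes $k$-CAS, and the case $k=1$ includes $\ell$-compare-single-swap.

The object to be implemented is an array of *locations*, each holding a bit that is initially 0. A read($v$) returns the bit in location $v$. A $(k+1)$-CAS names $k+1$ distinct locations and gives an expected bit and a new bit for each. If all the expected bits are present, it stores the new bits and returns true. Otherwise, it changes nothing and returns false.

Implementations must be linearizable [17]. An implementation has amortized step complexity at most $t$ if, in every finite execution, the number of steps is at most $t$ times the number of operations invoked. As in [10, 24], steps of unfinished operations are counted.

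**Theorem 1.** *Fix $\ell\ge k\ge1$. Every deterministic linearizable $n$-process implementation of reads and $(k+1)$-CAS on at least $n^{1/4}$ locations, from the instructions above, has amortized step complexity $\Omega(\log n)$. The hidden constant depends only on $k$ and $\ell$.*

The matching upper bound is known. We recall its proof in Appendix B.

**Theorem 2** ([1, 18]). *Every deterministic object has a wait-free linearizable implementation from reads and single-word CAS on unbounded words in which each operation takes $O(\log n)$ steps.*

We now fix the operations used to prove Theorem 1. Assume $n$ is large. Let $r=k+1$, and let $q$ be a prime between $\frac12(n/2)^{1/5}$ and $(n/2)^{1/5}$. We use $m=rq$ locations, named by the pairs in $\{1,\dots,r\}\times\mathbb Z_q$. An *edge* is a set $\{(i,b+ib') : 1\le i\le r\}$ with $b,b'\in\mathbb Z_q$. There are $q^2$ edges, each location lies in $q$ of them, and two distinct edges share at most one location.

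For an edge $g$, *claim*($g$) is the $(k+1)$-CAS that tries to change every location of $g$ from 0 to 1. We also use claim($\{h\}$) for a single location $h$. It does the same to $h$ and to $k$ spare locations reserved for $h$. In total, this uses $rm\le n^{1/4}$ locations. The spare locations are set only when $h$ is set, so we do not mention them again.

**Observation 3.** *Suppose only reads and claims are invoked. Once a claim has been linearized, at least one of its locations holds 1 forever. The successful claims have pairwise disjoint sets of locations.*

Each process will perform at most one operation. By adding a read, we may assume that every operation takes at least one step. An operation is invoked just before its first step and returns just after its last.

## 4 The Adversary

Fix an implementation with amortized step complexity $t$. We first describe the executions that the adversary builds, and then its strategy. Sections 5 and 6 prove that the strategy can be carried out.

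**Schedules.** Time is divided into *phases*, each with two *slots*. A phase is designated either a write phase or a CAS phase, and it contains only steps of that kind. A process takes at most one step per phase. A CAS *modifies* the words whose values it changes. A write modifies its word if it is in a first slot, and modifies nothing otherwise.

A *schedule* is a finite set of steps, each with a slot, an instruction and a response, that obeys three rules.

- **(S1)** In a first slot, no word modified by one step is accessed by another.
- **(S2)** A step in a second slot is either a CAS that modifies nothing or a write to a word that is written in the first slot of the same phase.
- **(S3)** Running the phases in order gives an execution of the implementation, where a CAS phase runs its first slot first and a write phase runs its first slot *last*.

Thus, a write in a second slot is overwritten before it can be seen.

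The *parents* of a step are the previous step of its process and, for each word it accesses, the last step in an earlier slot that modifies that word, whenever these exist. A *path* follows edges from parents to children and may have length 0. Every step counts as its own ancestor and its own descendant. Two steps *clash* if one accesses a word that the other modifies in the same slot or an earlier slot.

Let $\beta$ be a schedule. A set $S$ of steps by other processes is *hidden from* $\beta$ if $\beta\cup S$ is a schedule in which no step of $\beta$ has a parent in $S$.

**Two subroutines.** After a schedule, the *candidate* of an unfinished process is the step it would take if it ran alone in the first slot of a new phase. A set of candidates is *uniform* if they are all of the same kind, and every word modified by one of them is modified by all of them that access it.

Race($N$) adds one random phase to a schedule, given a uniform set $N$ of candidates. Suppose $y\in N$ modifies some word. Let $e(y)$ be the largest number of members of $N$ that modify any one word modified by $y$. Mark each such $y$ independently with probability $1/(2ke(y))$. A marked candidate *wins* if no other marked candidate modifies a word that it modifies. The winners form the first slot. Any other member of $N$ applies its instruction in the second slot if, as a candidate, it modifies nothing or modifies a word that a winner modifies.

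Finish($op$) extends a schedule so that one instance of $op$ is completed. It assigns $op$ to $R=q^3$ processes that have never been used. Until one of them finishes, it takes a largest uniform set of their candidates and applies the outcome of Race that has the most steps. Of the steps it has added, it keeps only the ancestors of the last step of one finished process.

**Worlds.** For each edge $g$, we reserve $R$ processes, called the *clones* of $g$, whose operation is claim($g$). The adversary maintains a *base* schedule $\beta$, a set $V$ of locations and a finite collection of *worlds*. A world $\omega$ consists of an edge $g(\omega)$, a weight $w(\omega)>0$ and a set $S(\omega)$ of *private* steps taken by the clones of $g(\omega)$. It represents the schedule $\beta\cup S(\omega)$. Different worlds are alternatives and need not be consistent with one another.

Let $W$ be the total weight of the worlds. Each private step and each candidate in $\omega$ has weight $w(\omega)/R$. The weight of a set is the sum of the weights of its members.

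Initially, $\beta$ is empty, $V$ contains all $m$ locations, and each edge has one world of weight 1 with no steps. Worlds are only split or discarded, so those with a given edge always have total weight at most 1.

**Parameters.** Logarithms are to base 2. Define the constants
$$\mu=2^{-\ell-3},\qquad \gamma=\frac{\mu}{200k^2},\qquad \lambda=\frac{\ell}{\gamma},\qquad \Lambda=17k\lambda,\qquad \kappa=2(\ell+2)^2 .$$
Choose a constant $K\ge r$ with $240r^3\log(K/\gamma)\le K$, and let
$$\eta=\frac{\gamma}{16r(2K/\gamma)^r\log (K/\gamma)}.$$
Choose a constant $\varepsilon>0$ with
$$5\ell\kappa\Lambda\varepsilon\le1,\qquad (1+kr^2)\varepsilon\le\mu/2,\qquad \varepsilon^2+rK\varepsilon\le\gamma. \tag{1}$$
The adversary runs for $T=\lfloor\delta\log q\rfloor$ rounds, and round $j$ uses the threshold $\sigma_j=T\varepsilon^{-4j}$. The constant $\delta>0$ is small enough that, for large $q$,
$$\sigma_T\le q^{0.1},\qquad \kappa^{2Tk^2/\mu}\le q^{0.1},\qquad \eta^T\ge q^{-0.1}. \tag{2}$$
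Since $T=\Omega(\log n)$, we may assume $t\le T$.

**Detailed description of round $j$.** Within a round, $W$ and $V$ denote their values at the start of the round.

*Stage 1: roll back.* In each world, let $\nu(a)$ be the number of clones whose next instruction accesses word $a$. Let $\mathrm{paths}(z)$ be the number of paths that start at the private step $z$. Both are computed before anything is removed. Remove every private step $z$ that modifies a word $a$ with $\mathrm{paths}(z)\le\nu(a)/\lambda$, together with its descendants. This undoes changes that have had little effect so far but are about to be seen by many clones.

*Stage 2: choose candidates.* In each world, consider the candidates of the clones that lost no step in Stage 1. From the candidates of all worlds, choose a uniform set $N$ of weight at least $2\mu W$. Let $d(a)$ be the weight of the members of $N$ that modify $a$. For $y\in N$, let $d(y)$ be the maximum of $d(a)$ over the words that $y$ modifies, or 0 if there are none. Call $y$ *loud* if $d(y)\ge\sigma_j$, and *quiet* otherwise.

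*Stage 3: add a phase.* The private steps added here are the steps *of round $j$*. There are two cases.

If the quiet candidates have weight at least $\mu W$, let $H=\emptyset$. In each world, apply Race to its quiet candidates. Replace the world by one copy for each outcome, dividing its weight according to the probabilities.

Otherwise, the loud candidates have weight at least $\mu W$. For a private step or candidate $x$, let $P(x)$ be the set of its ancestors outside $\beta$. A candidate $y$ *harms* a private step or candidate $x$ if either

- their worlds have the same edge, or
- a member of $P(y)$ clashes with a member of $P(x)$, and these two members are not both candidates.

Between candidates, this relation is symmetric. Let $\mathrm{harm}(y)$ be the weight of everything that $y$ harms.

The adversary chooses a set $H\subseteq V$ of new *hubs* and a set $Y$ of loud candidates, called *decoys*. A member of $N$ is *blocked* if it modifies a word that some decoy modifies. The choice satisfies three conditions.

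- **(D1)** The edge of every decoy contains a member of $H$.
- **(D2)** No decoy harms another, and no two decoys modify the same word.
- **(D3)** The weight of the blocked candidates, minus $\sum_{y\in Y}\mathrm{harm}(y)$, is at least $5\gamma W+r|H|KW/|V|$.

For each $y\in Y$, add $P(y)$ to $\beta$, keeping every step in its slot. Remove from the worlds all private steps harmed by a decoy. Each blocked candidate that no decoy harms then applies its instruction in the second slot of the new phase, in its own world.

*Stage 4: clean up.* Extend $\beta$ by Finish(claim($\{h\}$)) for each $h\in H$, and then by Finish(read($v$)) for each $v\in V$. Let $Z$ be the set of locations whose chosen read returns 1. From each world, remove every private step that modifies a word accessed by the steps just added to $\beta$, together with its descendants.

*Stage 5: discard worlds.* The *gain* of a world is the net increase in $|S(\omega)|$ during this round, divided by $R$. Remove $Z$ from $V$. Discard every world whose edge meets $Z$ or whose gain is less than $\gamma$. Finally, apply Lemma 16 (Appendix A), which discards further worlds and locations to spread the remaining weight evenly.

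We prove the following by induction on $j$. It is immediate for $j=0$. The potential $\Phi$ is defined in Section 6.

**Invariant 4.** *After $j\le T$ rounds, the following statements hold.*

1. *For each world $\omega$, we have $g(\omega)\subseteq V$, no clone of $g(\omega)$ takes a step in $\beta$, $S(\omega)$ is hidden from $\beta$, and no clone of $g(\omega)$ has finished.*
2. *Every claim in $\beta$ contains a hub chosen in some round. If $j\ge1$, then $\beta$ contains a completed claim($\{h\}$) for every hub $h$, followed by a completed read($v$) that returns 0 for every $v\in V$.*
3. *For every word $a$ and every $1\le i\le j$, $\Phi(a,i)\le\sigma_i\Lambda^{j-i}$.*
4. *Every world has at least $\gamma jR$ private steps.*
5. *We have $W\ge\eta^jq^2$. For each $v\in V$, the worlds whose edges contain $v$ have weight at most $KW/|V|$.*

In Sections 5 and 6, we assume the invariant after round $j-1$ and examine round $j$.

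## 5 Correctness Proof

This section shows that the adversary builds legal executions, and it proves Statements 1 and 2 of the invariant. The proof has three parts.

### Part 1: Combining Schedules

**Lemma 5.** *Let $S_1,\dots,S_h$ be hidden from $\beta$.*

1. *If some steps of $S_1$ are removed together with their descendants, the rest is hidden from $\beta$.*
2. *If the sets use disjoint sets of processes and no step of one clashes with a step of another, then $\beta\cup S_1\cup\dots\cup S_h$ is a schedule.*

*In both cases, every step of the resulting schedule has the same parents as before.*

*Proof.* In Statement 1, no parent of a remaining step is removed, so parents do not change.

In Statement 2, consider a word accessed by a step of $S_i$. No step of another set modifies it in the same slot or an earlier one, so its last modifier does not change. For a step of $\beta$, the last modifier is the same in $\beta$ as in each $\beta\cup S_i$, so it is the same in the union.

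Rule (S1) is inherited in Statement 1 and follows from the absence of clashes in Statement 2. A CAS sees, in each word, the value stored by its parent for that word, or the initial value if there is none. So, by induction on slots, every step has the same instruction, response and effect as before. A write in a second slot keeps its parent in the first slot. This gives (S2) and (S3). ∎

A step has at most $\ell+1$ parents, all in earlier slots. This gives the following bound.

**Observation 6.** *At most $(\ell+2)^s$ steps reach a given step by paths of length at most $s$.*

### Part 2: The New Phase

**Lemma 7.** *Every weighted set of candidates has a uniform subset with at least a $2^{-\ell-1}$ fraction of its weight.*

*Proof.* Keep the kind of instruction that has the larger weight. Colour the accessed words red or blue, uniformly and independently. Keep a candidate if the words it modifies are red and the other words it accesses are blue. Each is kept with probability at least $2^{-\ell}$, and the result is uniform. ∎

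For $y\in N$, let $X_y$ be 0 if $y$ does not win in Race($N$). If $y$ wins, let $X_y$ be 1 plus twice its number of children.

**Lemma 8.** *Race($N$) yields a schedule. The expected number of steps it adds is at least $|N|/(4k^2)$. For each $y\in N$, $\mathbb E[X_y]\le1$.*

*Proof.* The winners modify disjoint sets of words, so (S1) follows from uniformity. Also by uniformity, a candidate that modifies nothing is unaffected by the winners. Any other step in the second slot comes from a candidate that modifies a word $a$ that a winner modifies. If it is a write, (S2) holds. If it is a CAS, it expects the old value of $a$, which has been changed, so it fails.

The marking probabilities of the candidates that modify any one word sum to at most $1/(2k)$. Hence a marked candidate wins with probability at least $1/2$. Each modifying candidate therefore contributes at least $1/(4k)$ to the expectation of $\sum_{y\text{ wins}}e(y)$. This sum counts members of $N$ that take a step, each at most $k$ times. All candidates that modify nothing also take a step. The bound on the number of steps follows.

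By uniformity, a winner $y$ has at most $ke(y)-1$ children. Thus $X_y\le2ke(y)$, and $y$ wins with probability at most $1/(2ke(y))$. ∎

**Lemma 9.** *After Stage 3, $\beta$ is a schedule and each $S(\omega)$ is hidden from it. Every private parent of a new private step is either a parent of the corresponding candidate or a winner of Race.*

*Proof.* The quiet case follows from Lemma 8 and the definition of Race. Consider the loud case.

By Lemma 5.1, each $P(y)$ is hidden from the old base. By (D2), distinct decoys have distinct edges, so their sets $P(y)$ use distinct processes. These sets do not clash: (D2) excludes every clash except one between two decoys, and uniformity together with (D2) excludes that one.

The harmed steps of a world are closed under taking descendants, so what remains is hidden from the old base. It clashes with no $P(y)$, and it is empty if the world has the edge of a decoy. By Lemma 5.2, the new base is a schedule and the remaining private steps are hidden from it.

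Now let $x$ be a blocked candidate that no decoy harms. Let $a$ be a word modified by both $x$ and a decoy $y$. If $x$ or $y$ had a private parent for $a$, that parent would clash with the other candidate, and $y$ would harm $x$. So both candidates see the value of $a$ at the end of the old base. If they are CAS steps, then $x$ expects that value and $y$ changes it, so the instruction of $x$ fails in the second slot. If they are writes, (S2) holds directly.

Finally, no ancestor of $x$ was removed. So, for each word that $x$ accesses, the last modifier is either the same as before or a step of the new base. ∎

### Part 3: Linearizability

**Lemma 10.** *Every call to Finish terminates and adds at most $q^{0.1}$ steps. The base always contains at most $R$ operations, and the adversary uses at most $n$ processes.*

*Proof.* Suppose the base contains at most $R$ operations when Finish is called. Each schedule built during the call contains at most $2R$ operations, and hence at most $2tR$ steps. By Lemmas 7 and 8, each phase adds at least $\mu R/k^2$ steps. So some process finishes within $2tk^2/\mu$ phases. By Observation 6 and (2), its last step has at most $q^{0.1}$ ancestors outside the base.

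The worlds that have the edge of a decoy lose all their steps. Their gain is at most 0, so Stage 5 discards them. Thus each edge supplies at most one decoy during the whole construction, and that decoy brings at most $\kappa^T\le q^{0.1}$ steps into the base. Finish is called at most $2mT$ times. By induction, the base has at most $(q^2+2mT)q^{0.1}\le R$ operations.

The number of processes is at most $(q^2+2mT)R\le2q^5\le n$. ∎

**Lemma 11.** *We have $|Z|\le r|H|$. Statements 1 and 2 of Invariant 4 hold after round $j$.*

*Proof.* Fix a linearization of the base after Stage 4. Each $v\in Z$ is set by a successful claim. Suppose this claim was already in the base before round $j$. Then it contains an old hub $h$. Since it succeeds, it is linearized no later than the completed claim($\{h\}$) of Invariant 4.2. The later read($v$) of that invariant would then have returned 1, a contradiction.

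So the claim was added in this round. It belongs either to a clone of a decoy's edge or to a call to Finish, and hence it contains a member of $H$. By Observation 3, at most $|H|$ such claims succeed. Therefore $|Z|\le r|H|$. Statement 2 follows from (D1) and Stage 4.

After Stage 4, no private step clashes with a step added by Finish. By Lemmas 5 and 9, each $S(\omega)$ is hidden from $\beta$. A remaining world has its edge inside the new $V$, and that edge has never supplied a decoy.

Suppose a clone had finished in a remaining world $\omega$. In $\beta\cup S(\omega)$, its claim would precede the reads of Stage 4. By Observation 3, the read of some location of $g(\omega)$ would return 1. This is impossible because $g(\omega)$ avoids $Z$. ∎

## 6 Amortized Analysis

We now show that the adversary adds more private steps than it removes. For a private step $x$, define
$$\mathrm{load}(x)=\sum_{\text{paths }\pi\text{ that start at }x}2^{|\pi|},$$
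where $|\pi|$ is the length of $\pi$. The load of $x$ is at least the number of its descendants. The potential of word $a$ for round $i$ is
$$\Phi(a,i)=\sum_x w(x)\,\mathrm{load}(x),$$
where the sum is over the private steps of round $i$, in all worlds, that modify $a$. Thus $\Phi(a,i)$ bounds the weight lost by removing those steps and their descendants. Removing steps or discarding worlds never increases it.

The factor $2^{|\pi|}$ is what keeps the growth of the potential to a constant factor per round. For a step $x$ that survives Stage 1, let $\mathrm{ext}(x)$ be the sum of $2^{|\pi|}$ over the paths from $x$ to candidates. In the next lemma, paths and loads are measured at the start of the round.

**Lemma 12.** *Stage 1 removes at most $\gamma R$ steps from each world. Every remaining private step $x$ satisfies $\mathrm{ext}(x)\le8k\lambda\,\mathrm{load}(x)$.*

*Proof.* Fix a world and a word $a$. No base step modifies $a$ after a private step has done so, since the first such base step would have a private parent. So the private steps that modify $a$ form a path. The steps removed because of $a$ are therefore the descendants of a single step, and there are at most $\nu(a)/\lambda$ of them. Since $\sum_a\nu(a)\le\ell R$, at most $\ell R/\lambda=\gamma R$ steps are removed.

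Let $z$ be a remaining step. It precedes at most one candidate of its own process. It modifies at most $k$ words, and each satisfies $\nu(a)<\lambda\,\mathrm{paths}(z)$. A clone that lost no step has the same next instruction as before. So $z$ is a parent of at most $2k\lambda\,\mathrm{paths}(z)$ candidates, and
$$\mathrm{ext}(x)\le 4k\lambda\sum_z\ \sum_{\pi\text{ from }x\text{ to }z}2^{|\pi|}\,\mathrm{paths}(z).$$
A path from $x$ to $z$ followed by a path from $z$ is the same as a path $\pi'$ from $x$ with a chosen prefix. The prefixes of $\pi'$ contribute $1+2+\dots+2^{|\pi'|}<2\cdot2^{|\pi'|}$. So the double sum is at most $2\,\mathrm{load}(x)$. ∎

By Lemma 12 and Invariant 4.1, at least half of the clones in each world have candidates. Lemma 7 then provides the set $N$ required by Stage 2.

**Lemma 13.** *Statement 3 of Invariant 4 holds for $j$ from the end of Stage 3 onward.*

*Proof.* Let $x$ be a private step of an earlier round. By Lemma 9, each new path from $x$ corresponds to a path from $x$ to a candidate $y$. If $y$ is a winner, this path may be extended by one edge to a child of $y$. By Lemma 8, the new paths add at most $2\,\mathrm{ext}(x)$ to the load of $x$ in expectation.

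By Lemma 12, the expected load grows by a factor of at most $1+16k\lambda\le\Lambda$. Worlds are split according to probabilities, so $\Phi(a,i)$ grows by at most this factor for each $i<j$.

Private steps of round $j$ modify words only in the quiet case. There, a winner $y$ has load $X_y$, so $\Phi(a,j)$ is at most the weight of the quiet candidates that modify $a$. If there is such a candidate, this weight is at most $d(a)<\sigma_j$. ∎

It remains to find the decoys. We first show that most candidates do little harm.

**Lemma 14.** *The candidates $y$ with $\mathrm{harm}(y)>\varepsilon^2\sigma_j$ have total weight at most $\varepsilon W$.*

*Proof.* Regard the candidates as private steps of round $j$. Let $D(x)$ be the weight of the descendants of $x$, including candidates. The worlds with any one edge contain steps of total weight at most $T$. Hence
$$\sum_y w(y)\,\mathrm{harm}(y)\le TW+2\sum_{(x,x')}D(x)D(x').$$
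The last sum is over the pairs in which $x$ belongs to a round $i<j$ and modifies a word that is accessed by $x'$, and $x'$ belongs to round $i$ or later.

Fix $i<j$. By Lemma 12 and Invariant 4.3, the sum of $D(x)$ over the steps of round $i$ that modify a given word is at most
$$(1+8k\lambda)\,\sigma_i\Lambda^{j-1-i}\le\sigma_i\Lambda^{j-i}.$$

The steps of rounds $i,\dots,j$ have total weight at most $(j-i+1)W$. They occupy at most $2(j-i)+1$ slots. By Observation 6, each has at most $(\ell+2)^{2(j-i)}$ ancestors among them. Since $j-i+1\le2^{j-i}$, the sum of $D(x')$ over these steps is at most $\kappa^{j-i}W$.

Each $x'$ accesses at most $\ell$ words. Using $T\le\varepsilon^4\sigma_j$ and (1), we obtain
$$\sum_y w(y)\,\mathrm{harm}(y)\le TW+2\ell W\sigma_j\sum_{s\ge1}(\kappa\Lambda\varepsilon^4)^s\le5\ell\kappa\Lambda\varepsilon^4\sigma_jW\le\varepsilon^3\sigma_jW .$$
The lemma follows from Markov's inequality. ∎

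The next lemma is where we use the fact that an edge has more than $k$ locations.

**Lemma 15.** *In the loud case, there are sets $H$ and $Y$ that satisfy (D1)–(D3).*

*Proof.* For a loud candidate $y$, let
$$p(y)=\frac{w(y)}{8k\,d(y)}.$$
For any word $a$, the sum of $p(y)$ over the loud candidates that modify $a$ is at most $1/(8k)$. The sum over all loud candidates is at most $W/(8k\sigma_j)$.

Call a location $v$ *heavy for* $a$ if the sum of $p(y)$, over the loud candidates that modify $a$ and whose edges contain $v$, exceeds $\varepsilon/(8k)$. At most $r/\varepsilon$ locations are heavy for any one word. At most $kW/(\varepsilon\sigma_j)$ words have a heavy location.

Two locations lie in at most one common edge, and the candidates of one edge have weight at most 1. So the candidates whose edges contain two locations that are heavy for the same word have weight at most
$$\frac{kW}{\varepsilon\sigma_j}\cdot\frac{r^2}{\varepsilon^2}\le kr^2\varepsilon W .$$
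Let $y$ be any other loud candidate. It modifies at most $k$ words, and each of these has at most one heavy location in the edge of $y$. That edge has $k+1$ locations, so one of them is heavy for none of these words. Fix such a location as the *anchor* of $y$.

Call $y$ *eligible* if it has an anchor and $\mathrm{harm}(y)\le\varepsilon^2\sigma_j$. By Lemma 14 and (1), the eligible candidates have weight at least $\mu W/2$.

Put each location of $V$ in $H$ independently with probability $\varepsilon$. Then mark each eligible $y$ whose anchor is in $H$, independently, with probability $p(y)/\varepsilon\le1$. Let $Y$ consist of the marked candidates that neither harm another marked candidate nor modify a word that another marked candidate modifies. Conditions (D1) and (D2) hold for every outcome.

An eligible $y$ is marked with probability $p(y)$. Given that $y$ is marked, another eligible $y'$ is marked with probability $p(y')$ if their anchors differ, and $p(y')/\varepsilon$ if they agree. We bound the conditional probability that $y$ is excluded from $Y$.

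- The anchor of $y$ is not heavy for any word $a$ that $y$ modifies. So another marked candidate modifies $a$ with probability at most $1/(8k)+1/(8k)$. Over all such words, the total is at most $1/4$.
- The candidates harmed by $y$ have weight at most $\varepsilon^2\sigma_j$. So one of them, other than $y$, is marked with probability at most $\varepsilon/(8k)\le1/4$.

Hence $p(y)/2\le\Pr[y\in Y]\le p(y)$.

Decoys modify disjoint sets of words, so the blocked candidates have weight at least $\frac1k\sum_{y\in Y}d(y)$. The expectation of this quantity is at least
$$\frac1k\sum_{y\text{ eligible}}\frac{w(y)}{16k}\ge\frac{\mu W}{32k^2}\ge6\gamma W .$$
The expectation of $\sum_{y\in Y}\mathrm{harm}(y)$ is at most $\varepsilon^2W$, and the expectation of $r|H|KW/|V|$ is $rK\varepsilon W$. By (1), these two total at most $\gamma W$. So some outcome satisfies (D3). ∎

**Proof of Theorem 1.** We complete the induction by bounding the weighted gain $\sum_\omega w(\omega)\,\mathrm{gain}(\omega)$ of round $j$.

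- Stage 1 contributes at least $-\gamma W$, by Lemma 12.
- Stage 3 contributes at least $5\gamma W+r|H|KW/|V|$. In the loud case, this follows from (D3). In the quiet case, $H$ is empty and Lemma 8 gives $\mu W/(4k^2)\ge5\gamma W$.
- Stage 4 contributes at least $-\gamma W$. By Lemma 10, its steps access at most $2m\ell q^{0.1}$ words. By Lemma 13, each word costs at most $\sum_{i\le j}\Phi(a,i)\le2\sigma_j\le2q^{0.1}$. The total is $O(q^{1.2})$, whereas $W\ge q^{1.9}$ by (2).

Every world has gain at most 1. By Lemma 11 and Invariant 4.5, the worlds whose edges meet $Z$ have weight at most $r|H|KW/|V|$. So the other worlds have weighted gain at least $3\gamma W$. Those with gain less than $\gamma$ contribute at most $\gamma W$ of this.

It follows that the worlds that avoid $Z$ and have gain at least $\gamma$ have total weight $W'\ge\gamma W$. They satisfy Statement 4. Among them, the worlds that contain any one location have weight at most $(K/\gamma)W'/|V\setminus Z|$.

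Give each edge the total weight of its remaining worlds, and apply Lemma 16 to $V\setminus Z$ with $K'=K/\gamma$. Its size requirement holds because $W'\ge\gamma q^{1.9}$. Keep the locations it selects and the worlds of the edges it selects. By the choice of $K$ and $\eta$, Statement 5 holds. This completes the proof of Invariant 4.

After round $T$, we have $W>0$, so some world $\omega$ remains. The schedule $\beta\cup S(\omega)$ gives an execution with at least $\gamma TR$ steps. It contains at most $R$ operations of clones of $g(\omega)$ and, by Lemma 10, at most $R$ other operations. Therefore
$$t\ge\gamma T/2=\Omega(\log n).\qquad∎$$

## 7 Conclusion

A deterministic coordination scheme built from reads, writes and $k$-CAS cannot update arbitrary sets of $k+1$ nodes in constant amortized time. With unbounded words, the cost is $\Theta(\log n)$ for every fixed $k$, and giving up wait-freedom does not reduce it. In terms of contention, suppose a scheme works for any number of processes and locations and has amortized cost $O(f(c))$ when at most $c$ operations run at once. Then $f(c)=\Omega(\log c)$.

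Some restrictions in Theorem 1 are necessary. Randomization against an oblivious adversary beats the bound [7]. So does fetch&add on sufficiently large words, which together with CAS gives a universal construction with a constant number of steps [12].

Several questions remain. We do not know whether $O(\log n)$ amortized steps can be achieved with words of $O(\log n)$ bits. We also do not know whether the amortized lower bound extends to fetch&add on such words, or to randomized implementations against an adaptive adversary. Our adversary removes steps after seeing their consequences, so the last question seems to need a different argument.

## Appendix A: Spreading the Weight

For a weighted set of edges, the *degree* of a location is the total weight of the edges that contain it.

**Lemma 16.** *Let $K'\ge2$. Suppose the edges inside $V$ have weights in $[0,1]$ with total $W\ge m(2K')^r$, and every degree is at most $K'W/|V|$. Then there are $V'\subseteq V$ and a set of edges inside $V'$, of total weight*
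$$W^*\ge\frac{W}{16r(2K')^r\log K'},$$
*in which every degree is at most $240r^3(\log K')\,W^*/|V'|$.*

*Proof.* Let $\Delta=K'W/|V|$. For a location $v$, let $\theta_v=\deg(v)/\Delta$. For an edge $g$, let $\theta(g)=\prod_{v\in g}\theta_v$.

The edges that contain a location of degree less than $W/(2|V|)$ have weight at most $W/2$. Every other edge has $(2K')^{-r}\le\theta(g)\le1$. This range is covered by at most $3r\log K'$ intervals $[\theta,2\theta)$ with $\theta\ge(2K')^{-r}$. So, for some such $\theta$, the set $G$ of edges with $\theta(g)\in[\theta,2\theta)$ has weight $W_1\ge W/(6r\log K')$. The assumption on $W$ gives $\theta\Delta\ge1$.

Put each $v$ in $V'$ independently with probability $\theta_v$. The expected size of $V'$ is $u=rW/\Delta$.

Condition on an edge $g\in G$ lying inside $V'$. Another edge $g'\in G$ through $v\in g$ meets $g$ only in $v$, so it lies inside $V'$ with probability less than $2\theta/\theta_v$. The other edges of $G$ that meet $g$ and lie inside $V'$ therefore have expected weight at most $2r\theta\Delta$.

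Select $g$ if it lies inside $V'$ and this weight is at most $4r\theta\Delta$. By Markov's inequality, each $g\in G$ is selected with probability at least $\theta/2$. Among the selected edges, every degree is at most $4r\theta\Delta+1\le5r\theta\Delta$.

Let $W^*$ be the weight of the selected edges. Then
$$\mathbb E\left[W^*-\frac{\theta W_1}{8}\cdot\frac{|V'|}{u}\right]\ge\frac{3\theta W_1}{8}.$$
Fix an outcome that attains this bound. It has $W^*\ge3\theta W_1/8$, which gives the required weight. It also has $\theta\le8uW^*/(W_1|V'|)$, so every degree is at most
$$5r\theta\Delta\le 40r^2\cdot\frac{W}{W_1}\cdot\frac{W^*}{|V'|}\le240r^3(\log K')\,\frac{W^*}{|V'|}.\qquad∎$$

## Appendix B: The Known Upper Bound

We recall the combining-tree construction behind Theorem 2. Use a balanced binary tree with one leaf per process. Each node is a word that holds a sequence of uniquely tagged operations.

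A process appends its operation to its leaf. It then *refreshes* each proper ancestor twice, from the bottom up. A refresh reads the node, reads its two children, and tries by CAS to append the children's operations that the node lacks.

Suppose an operation is in a child when its two refreshes of a node begin. If either CAS succeeds, the operation is in the node. If both fail, the node changed during each refresh. Sequences only grow, so the process that changed the node during the second refresh read it after the change that defeated the first. That process therefore read the children after the operation had arrived, and again the operation is in the node.

So each operation reaches the root in $O(\log n)$ steps. The process then reads the root and computes its response from the operations that precede its own. Each operation enters the root between its invocation and its response, so the order at the root is a linearization.
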